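# On the Capacity of Self-Attention and the Optimal Size of a Virtual Node

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing neural network with a virtual node (MPNN + VN) can approximate the self-attention layer of a graph transformer, but the known constructions grow with the number of nodes $n$ (Cai et al., 2023). We determine how large such a network has to be. For queries and keys in $\mathbb R^d$ of squared norm at most $\beta$, define the *capacity*

$$C(d,\beta)=\min_{0\le\rho<1}\; e^{(1-\rho)\beta}\,(1-\rho^2)^{-d/2}.$$

We prove that the optimal product of depth, width and precision at error $\epsilon$ is $\min\{n,\,C(d,\beta)/\epsilon\}$, up to factors polynomial in $d$, $\beta$ and $\log(n/\epsilon)$. This holds for all $n$, $d\ge 2$ and $\beta$, and for errors from a small constant down to $e^{-\Omega(\min\{\beta,d\})}$. A shallow randomized network with sum aggregation attains the bound. The same formula gives the optimal size of a compressed key–value cache. When $\beta$ is proportional to $d$, it improves the previous $e^{\beta+o(\beta)}/\epsilon$ bound by an exponential factor. The main step is a sharp Hilbert space factorization of arbitrary softmax attention matrices, which we derive from Gaussian hypercontractivity.

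## 1 Introduction

A graph transformer (GT) lets every node read from every other node. An MPNN + VN (Gilmer et al., 2017) sends all global information through one shared vector. The second design is much cheaper, so it is important to know when it can replace the first.

Cai et al. (2023) showed that MPNN + VN approximates linear attention with constant depth and width. For softmax attention they gave one construction of width $O(n^d)$ and, under a separability assumption, one of depth $O(n)$. They expected a representation gap between GT and MPNN + VN and left its characterization open. We ask the quantitative form of their question: *how much must pass through the virtual node to simulate a softmax layer with bounded queries and keys?*

The answer is governed by the capacity $C=C(d,\beta)$. It satisfies $\log C\sim\beta$ when $\beta\ll d$, and $\log C\sim\frac d2\log(e\beta/d)$ when $\beta\gg d$. Table 1 summarizes our results.

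**Table 1.** Approximating one self-attention layer to error $\epsilon$. Here $K=\min\{n,C/\epsilon\}$, and tildes hide factors polynomial in $d$, $\beta$ and $\log(n/\epsilon)$. The last row holds in the range of $\epsilon$ given in Theorem 7.2.

| | Depth | Width | Aggregation | Note |
|---|---|---|---|---|
| Theorem 5.2 | $\tilde O(1+K/w)$ | any $w\gtrsim d$ | general | deterministic |
| Theorem 6.1 | $\tilde O(1)$ | $\tilde O(K)$ | sum | randomized |
| Theorem 7.1 | any $L$ | $\tilde\Omega(K/L)$ | any | lower bound |

- We show that every softmax attention matrix factors through a Hilbert space, with query vectors of norm at most $1$ and key vectors of *total* norm at most $2C$. This holds however many keys there are and however they are placed (Section 4).
- We obtain weighted attention coresets of size $\tilde O(C/\epsilon)$ and two constructions of MPNN + VN. Neither needs a separability assumption (Sections 5 and 6).
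- We prove a matching lower bound at every depth. It applies to randomized networks of finite precision and to continuous networks of unlimited precision (Section 7).
- For $d$ and $\beta$ of order $\log n$, we obtain the exact exponent of $n$ in the optimal cost. This locates the threshold beyond which a virtual node must carry almost the whole input (Corollary 7.3).

## 2 Related Work

**Virtual nodes and sets.** Width $O(nd)$ suffices for universality on multisets (Amir et al., 2023). Borsuk–Ulam arguments give lower bounds for universality with one pooling layer (Wagstaff et al., 2022; Syed et al., 2026). Rosenbluth et al. (2024) show that attention and virtual nodes are incomparable when one network must serve all graph sizes. Loukas (2020) and Sanford et al. (2024) bound depth times width by counting communicated bits. Our lower bound uses both the topological and the counting method.

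**Compressing attention.** Kochetkova et al. (2025) apply the discrepancy method for kernel coresets (Karnin & Liberty, 2019; Phillips & Tai, 2020) to attention. Liberty et al. (2026) obtain coresets of size $O(\sqrt d\,e^{\beta+o(\beta)}/\epsilon)$. Chen et al. (2026) prove nearly tight streaming bounds in high dimension. These include very small errors at small $\beta$, a range in which our bounds are not tight. See also Haris & Onak (2025) and Schröder & Mackey (2026).

We know of no earlier upper bound with the correct exponent when $\beta$ and $d$ are comparable. This regime includes $d,\beta=\Theta(\log n)$, where Alman & Song (2023) place the onset of computational hardness.

**Associative memory.** The exponent of $C$ appears in the analysis of dense associative memories with *random* spherical patterns (Lucibello & Mézard, 2024). Our hard instances are also random spherical patterns. The new content is mainly the converse: no arrangement of keys, queries and multiplicities is substantially harder.

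## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Hilbert norm, and $B=\{x\in\mathbb R^d:\|x\|^2\le\beta\}$, where $d\ge2$ and $\beta>0$. Logarithms are natural and $0<\epsilon\le 1/2$.

**Definition 3.1 (attention).** Node $i$ holds a token $x_i=(q_i,k_i,v_i)$. Put $\bar v_j=(1,v_j)$ and

$$Z(q)=\sum_j e^{q\cdot k_j},\qquad N(q)=\sum_j e^{q\cdot k_j}\bar v_j .$$

The attention output $y(q)$ is defined by $N(q)/Z(q)=(1,y(q))$. The self-attention layer returns $y(q_i)$ at node $i$. If the keys carry weights $\mu_j\ge0$, each summand is multiplied by $\mu_j$.

It suffices to approximate $N$. Given $\hat N$, let $\hat y$ be obtained by dividing by its first coordinate $\hat Z$. Since $\hat Z(0,\hat y-y)=(\hat N-N)-(\hat Z-Z)(1,y)$, for $\|y\|\le 1$ and $\delta\le1/2$ we have

$$\|\hat N-N\|\le\delta Z\quad\Longrightarrow\quad\|\hat y-y\|\le \sqrt2\,\delta Z/\hat Z\le3\delta. \tag{1}$$

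### 3.1 MPNN + VN layer

**Definition 3.2 (MPNN + VN).** We use the simplified heterogeneous layer of Cai et al. (2023):

$$z_{\rm vn}^{(t)}=\gamma_{\rm vn}^{(t)}\Big(z_{\rm vn}^{(t-1)},\ \tau^{(t)}_{j\in[n]}\,\phi^{(t)}\big(z_{\rm vn}^{(t-1)},z_j^{(t-1)}\big)\Big),\qquad z_i^{(t)}=\gamma_{\rm gn}^{(t)}\big(z_i^{(t-1)},z_{\rm vn}^{(t-1)}\big).$$

The aggregation $\tau^{(t)}$ is permutation invariant. The state $z^{(0)}_{\rm vn}$ is constant, $z_i^{(0)}$ is a function of $x_i$, and the output at node $i$ is a function of $z_i^{(L)}$.

The *depth* is $L$. The *width* $w$ bounds the dimension of all states and messages. The *precision* is $p$ if each of their coordinates is a $p$-bit number.

A network *$\epsilon$-approximates attention* if, on every input, all its outputs are within $\epsilon$ of the true ones. In a *randomized* network the maps are drawn independently of the input, like the features of Performer (Choromanski et al., 2021). We then require success with probability at least $2/3$ on every input.

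As in Cai et al., we do not restrict the size of the MLPs that implement the maps. Lower bounds in this model also hold for networks that use graph edges, because the input graph may have none.

### 3.2 Assumption

**AS 1.** For all $i$, we have $q_i,k_i\in B$, and $v_i\in\mathbb R^d$ with $\|v_i\|\le1$.

This is the usual assumption of bounded features and bounded weight matrices. Replacing $(q,k)$ by $(\lambda q,k/\lambda)$ shows that one may take $\beta=\max\|q_i\|\cdot\max\|k_j\|$.

### 3.3 Capacity

The following elementary facts are proved in Appendix A.

**Lemma 3.3.** Let $C=C(d,\beta)$, $C_1=C(d-1,\beta)$ and $C_2=C(d-1,2\beta)$.

1. $1\le C_1\le C\le \min\big\{e^\beta,\ C_1\sqrt{1+\beta/(d-1)}\big\}$.
2. $C_2\ge C_1\,e^{\min\{\beta,d-1\}/5}$.
3. If $u,u'$ are independent and uniform on the boundary of $B$, then $\mathbb E\,e^{u\cdot u'-\beta}\le1/C_1$ and $\mathbb E\,e^{2(u\cdot u'-\beta)}\le1/C_2$.

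## 4 A Sharp Factorization of Softmax Attention

In this section $g$ is a standard Gaussian vector in $\mathbb R^d$, and norms of functions are taken in $L^2$ of its law. Put $e_x(g)=e^{x\cdot g-\|x\|^2/2}$. Performer is based on the identity $e^{q\cdot k}=\langle e_q,e_k\rangle$. For any Lipschitz function $H$ we also have

$$e^{q\cdot k}=\langle e_q\,e^{H},\ e_k\,e^{-H}\rangle. \tag{2}$$

A linear $H$ amounts to recentering the data, a standard step in attention compression. We use a nonlinear $H$ adapted to the queries and keys.

Let $T_rf(x)=\mathbb E f(rx+\sqrt{1-r^2}\,g)$. Nelson's theorem (1973) states that $\|T_rf\|_{s'}\le\|f\|_s$ whenever $1<s\le s'$ and $r^2\le(s-1)/(s'-1)$. We need the following consequence, for Lipschitz $h$:

$$\|e^{T_rh}\|\le\mathbb E\,e^{h(g)}\qquad\text{if } r^2\le1/2. \tag{3}$$

To derive it, take $f=e^{h/s}$ and $s'=2s-1$. Jensen's inequality gives $T_rf\ge e^{T_rh/s}$, so $\|e^{T_rh}\|_{2-1/s}\le\mathbb E e^h$. Now let $s\to\infty$.

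**Lemma 4.1.** Let $q_i,k_j\in B$ be finitely many points with weights $a_i,b_j\ge0$. Suppose $S=\sum_{i,j}a_ib_je^{q_i\cdot k_j}$ is positive. Then there is a Lipschitz function $H$ with

$$\sum_ia_i\|e_{q_i}e^H\|\le\sqrt{CS},\qquad \sum_jb_j\|e_{k_j}e^{-H}\|\le\sqrt{CS}.$$

*Proof.* Let $\varphi=\sum_i a_ie_{q_i}$, $\chi=\sum_jb_je_{k_j}$ and $h=\frac12\log(\chi/\varphi)$. Then $\mathbb E[\varphi\chi]=S$. The gradients of $\log\varphi$ and $\log\chi$ lie in $B$, so $h$ is Lipschitz. Let $\rho$ attain the minimum defining $C$, put $t=1+\rho\in[1,2)$, and set

$$H(x)=\mathbb E\,h\Big(\tfrac t2x+\sqrt{t-t^2/4}\;g\Big).$$

Fix $q\in B$. Shifting the Gaussian by $2q$ gives

$$\|e_qe^H\|=e^{\|q\|^2/2}\,\|e^{H(2q+\cdot)}\|.$$

We have $H(2q+\cdot)=T_rh_q$, where $h_q(x)=h(tq+\sqrt t\,x)$ and $r^2=t/4\le1/2$. By (3),

$$\|e_qe^H\|\le e^{\|q\|^2/2}\;\mathbb E\,e^{h(tq+\sqrt t\,g)}.$$

The density of $tq+\sqrt t\,g$ with respect to the standard Gaussian is

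$$t^{-d/2}e^{-\rho\|q\|^2/2}\,e_q(x)\,W(x),\qquad W(x)=e^{\rho\|x\|^2/(2t)}.$$

Therefore

$$\|e_qe^H\|\le t^{-d/2}e^{(1-\rho)\beta/2}\;\mathbb E[e_q\,e^h\,W].$$

Sum this over the $q_i$ with weights $a_i$. Since $\varphi e^h=\sqrt{\varphi\chi}$ and $\mathbb EW^2=(t/(1-\rho))^{d/2}$, the Cauchy–Schwarz inequality gives

$$\sum_ia_i\|e_{q_i}e^H\|\le t^{-d/2}e^{(1-\rho)\beta/2}\sqrt S\,\Big(\frac t{1-\rho}\Big)^{d/4}=\sqrt{CS}.$$

Exchanging queries and keys replaces $h$ by $-h$ and $H$ by $-H$. This proves the second inequality. ∎

A minimax argument turns this average bound into a uniform one. The resulting factorization depends only on an upper bound for the normalizer, which will matter in Section 6.

**Theorem 4.2 (factorization).** Let $\mathcal N\subset B$ be finite and let $U:\mathcal N\to(0,\infty)$. There are vectors $\alpha_q,\xi_k$ in a Hilbert space such that, for all $q,k\in\mathcal N$,

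$$e^{q\cdot k}=U(q)\,\langle\alpha_q,\xi_k\rangle,\qquad\|\alpha_q\|\le1.$$

Moreover, $\sum_k\mu_k\|\xi_k\|\le2C$ for every $\mu\in\mathbb R_{\ge0}^{\mathcal N}$ that satisfies $\sum_k\mu_ke^{q\cdot k}\le U(q)$ for all $q\in\mathcal N$.

*Proof.* The admissible $\mu$ form a compact convex set. For such a $\mu$, a probability vector $P$ on $\mathcal N$ and a Lipschitz function $H$, let

$$F(H;P,\mu)=\sum_q\frac{P_q}{U(q)}\|e_qe^H\|+\sum_k\mu_k\|e_ke^{-H}\|.$$

Apply Lemma 4.1 with weights $P_q/U(q)$ and $\mu_k$. Here $S\le1$, so $\inf_HF\le2\sqrt C$. If $\mu=0$, the same bound follows by taking $H$ to be a very negative constant.

The function $F$ is convex in $H$. It is continuous and affine in $(P,\mu)$, which ranges over a compact convex set. By the minimax theorem (Fan, 1953),

$$\inf_H\max_{P,\mu}F=\max_{P,\mu}\inf_HF\le2\sqrt C.$$

Choose $H$ with $\max_{P,\mu} F\le2\sqrt{2C}$, and put $\alpha_q=e_qe^H/U(q)$ and $\xi_k=e_ke^{-H}$. The required identity is (2). The numbers $\max_q\|\alpha_q\|$ and $\max_\mu\sum_k\mu_k\|\xi_k\|$ have sum at most $2\sqrt{2C}$, so their product is at most $2C$. Adding a constant to $H$ makes the first one equal to $1$ and preserves the product. ∎

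## 5 $O(d)$ width $\tilde O(C/\epsilon)$ depth MPNN + VN

We first show that $\tilde O(C/\epsilon)$ reweighted tokens answer all queries. We use the following standard consequence of Banaszczyk's theorem (1998). Given finitely many vectors $\zeta_j$ and $J$ test vectors $f$, all of norm $O(1)$, there are signs such that $|\langle f,\sum_j\pm\zeta_j\rangle|=O(\sqrt{\log2J})$ for every test vector.

**Theorem 5.1 (coreset).** Let $0<\delta\le1/2$. For any weighted key–value pairs satisfying AS 1, there are new nonnegative weights, of which at most

$$m=O\Big(\frac C\delta\sqrt{d\log(2+\beta/\delta)}\Big)$$

are nonzero, such that $\|\hat N(q)-N(q)\|\le\delta Z(q)$ for all $q\in B$.

*Proof.* Let $\mathcal Q$ be a $\delta/(100\sqrt\beta)$-net of $B$ of size at most $(1+200\beta/\delta)^d$. Let $\Theta$ be a $1/2$-net of the unit sphere of $\mathbb R^{d+1}$ of size at most $5^{d+1}$. Apply Theorem 4.2 to $\mathcal Q$ together with the keys, with $U=Z$. Put

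$$s_j=\mu_j\|\xi_{k_j}\|,\qquad\zeta_j=\Big(\frac{\xi_{k_j}}{\|\xi_{k_j}\|}\otimes\bar v_j,\ 1\Big).$$

Then $\sum_j s_j\le2C$ and $\|\zeta_j\|\le\sqrt3$. The test vectors are $(0,1)$ and $(\alpha_q\otimes\theta,0)$ for $q\in\mathcal Q$ and $\theta\in\Theta$. Their inner products with $\sum_j s_j\zeta_j$ are $\sum_j s_j$ and $\theta\cdot N(q)/Z(q)$, respectively. Their number $J$ satisfies $\log J=O(d\log(2+\beta/\delta))$.

We round the $s_j$ to multiples of a step $\eta$ one bit at a time, following Lovász et al. (1986). First truncate the binary expansions of the $s_j/\eta$, with negligible error. If the last remaining bit has value $2^{-i}$, choose Banaszczyk signs for the indices in which that bit is $1$. Change the corresponding $s_j$ by $\pm2^{-i}\eta$ according to these signs. This clears the bit and preserves nonnegativity.

Summed over $i$, each test value changes by $O(\eta\sqrt{\log J})$. For a suitable $\eta$ of order $\delta/\sqrt{\log J}$, the change is at most $\delta/4$. The rounded numbers $\hat s_j$ are multiples of $\eta$ with sum at most $3C$, so at most $3C/\eta$ of them are nonzero.

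With the weights $\hat s_j/\|\xi_{k_j}\|$, we have $\|\hat N-N\|\le\delta Z/2$ on $\mathcal Q$. In particular, $\hat Z\le5Z/4$ there. Moving from a net point $q'$ to a point $q$ that it covers multiplies each exponential by a factor in $[e^{-\delta/100},e^{\delta/100}]$. Hence

$$\|\hat N(q)-N(q)\|\le\tfrac\delta2Z(q')+\tfrac{\sqrt2\,\delta}{50}\big(Z(q')+\hat Z(q')\big)\le\delta Z(q).\qquad∎$$

**Rounding the input.** Both of our networks begin by rounding. Queries and keys go to a fixed $\epsilon/(100\sqrt\beta)$-net $\mathcal N\subset B$, and values go to an $\epsilon/20$-net of the unit ball. Each attention weight changes by a factor in $[e^{-\epsilon/25},e^{\epsilon/25}]$, so each output changes by at most $\epsilon/10$ in total.

A rounded token is a string of $\ell=O(d\log((2+\beta)/\epsilon))$ bits. By (1), it remains to compute $N(q_i)$ for the rounded tokens to within $\epsilon Z(q_i)/4$.

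**Theorem 5.2.** There is an absolute constant $c_0$ such that the following holds. For every $w\ge c_0d$, a deterministic MPNN + VN of width $w$, precision $O(\beta+\log(nd/\epsilon))$ and depth

$$O\Big(1+\frac dw\,\min\Big\{n,\ \frac C\epsilon\sqrt{d\log(2+\beta/\epsilon)}\Big\}\Big)$$

$\epsilon$-approximates attention.

*Proof.* For each multiset of rounded tokens, fix a coreset from Theorem 5.1 with $\delta=\epsilon/8$. Split it into batches of $\Theta(w/d)$ weighted pairs.

In every layer, each node sends its token. The aggregation in layer $t$ returns batch $t$ of the coreset, which is a permutation invariant function of the messages. Node $i$ then adds the contribution of this batch to a running value of $\hat N(q_i)$.

Taking $q=0$ in Theorem 5.1 shows that the weights sum to at most $2n$. Each exponential lies in $[e^{-\beta},e^\beta]$. Fixed-point numbers of the stated precision therefore keep the total rounding error below $\epsilon Z(q_i)/8$. ∎

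**Corollary 5.3 (key–value cache).** A deterministic one-pass algorithm with $\tilde O(C/\epsilon)$ bits of memory can read $n$ key–value pairs and then answer every query in $B$ to error $\epsilon$.

*Proof.* Round the input as above and use merge-and-reduce (Bentley & Saxe, 1980). Keep at most one coreset on each of $O(\log n)$ levels. Whenever a level has two, compress their union by Theorem 5.1 and move it up one level. After $h$ levels the error is at most $((1+\delta)^h-1)Z$, so a small enough $\delta$ of order $\epsilon/\log(2n)$ suffices. Weights are stored as in Theorem 5.2. ∎

## 6 $\tilde O(1)$ depth $\tilde O(C/\epsilon)$ width MPNN + VN with sum aggregation

The aggregation in Theorem 5.2 is far stronger than those used in practice. With randomness, plain sums achieve the same product of depth and width.

**Theorem 6.1.** A randomized MPNN + VN with sum aggregation, depth $\tilde O(1)$, precision $\tilde O(1)$ and width $\tilde O(\min\{n,C/\epsilon\})$ $\epsilon$-approximates attention.

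All nodes store everything that the virtual node announces. We call an object *public* if it is determined by these announcements.

The virtual node can sample a token with probability proportional to any public positive integer weight function. It announces a prefix, sums the weights of the tokens that extend it by $0$ and by $1$, and draws the next bit accordingly. This takes $O(\ell)$ layers, and independent samples can be drawn in parallel.

The next lemma combines Theorem 4.2 with the classical method of control variates. We sum the projection onto a sampled subspace exactly and estimate only the remainder. Sampled subspaces play a similar role in kernel quadrature (Bach, 2017).

**Lemma 6.2.** Let $U$ be public with $U\ge Z$ on $\mathcal N$, and let $f$ be a fixed function from tokens to $[-1,1]$. Let $0<\delta,\eta\le 1/2$. With probability at least $1-\eta$, one obtains public estimates of $\sum_jf(x_j)e^{q\cdot k_j}$ with error at most $\delta U(q)$ for all $q\in\mathcal N$. This takes $O(\ell)$ layers, width $O(\ell\,(C/\delta)\log(|\mathcal N|/\eta))$ and precision $O(\log(nC/\delta))$.

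*Proof.* Fix in advance a factorization from Theorem 4.2 for each $U$, so that it is public. Put

$$\omega_j=\lceil n\|\xi_{k_j}\|\rceil/n,\qquad u_j=\xi_{k_j}/\omega_j,\qquad\Lambda=\sum_j\omega_j\le3C.$$

One sum makes $\Lambda$ public. All samples below are independent, and equal token $j$ with probability $\omega_j/\Lambda$.

Let $T=\lceil12C/\delta\rceil$, and draw $J_1,\dots,J_T,J'_1,\dots,J'_T$. Let $\Pi_t$ be the orthogonal projection onto the span of $u_{J_1},\dots,u_{J_t}$. Choose $t$ uniformly from $\{0,\dots,T-1\}$ and form

$$E(q)=\Big\langle\alpha_q,\sum_jf(x_j)\Pi_t\xi_{k_j}\Big\rangle+\frac\Lambda T\sum_{r=1}^Tf(x_{J'_r})\big\langle\alpha_q,(I-\Pi_t)u_{J'_r}\big\rangle.$$

The vector in the first term is obtained by summing at most $T$ coordinates in a public orthonormal basis. The second term depends only on the samples. So $E$ is public.

Given $\Pi_t$, the mean of $E(q)$ is $\sum_jf(x_j)e^{q\cdot k_j}/U(q)$. To bound the variance, put $r_t=(I-\Pi_t)u_{J_{t+1}}$. If $r_t\ne0$, then $\|r_t\|\le1$ gives

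$$\langle\alpha_q,r_t\rangle^2\le\frac{\langle\alpha_q,r_t\rangle^2}{\|r_t\|^2}=\|\Pi_{t+1}\alpha_q\|^2-\|\Pi_t\alpha_q\|^2.$$

If $r_t=0$, the first and last expressions both vanish. Summing over $t$ telescopes to at most $\|\alpha_q\|^2\le1$. The mean squared error of $E(q)$ is therefore at most

$$\frac{\Lambda^2}T\cdot\frac1T\sum_{t=0}^{T-1}\mathbb E\langle\alpha_q,r_t\rangle^2\le\frac{\Lambda^2}{T^2}.$$

By Chebyshev's inequality, the error is at most $2\Lambda/T\le\delta/2$ with probability at least $3/4$. Rounding each summed coordinate to within $\delta/(2nT)$ adds at most $\delta/2$. Take the median of $O(\log(|\mathcal N|/\eta))$ parallel repetitions, multiply by $U(q)$, and apply a union bound over $q$. ∎

*Proof of Theorem 6.1.* If $n\le C/\epsilon$, the virtual node reads the entire multiset. It keeps the at most $n$ prefixes that occur and counts their one-bit extensions, for $\ell$ rounds.

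Otherwise we tighten $U$ geometrically, as is done for spectral sparsifiers by Kapralov et al. (2014). Start with $U_0=ne^\beta\ge Z$. Given $U_s$, apply Lemma 6.2 with $f=1$ and $\delta=1/4$ to obtain $\hat Z$, and set $U_{s+1}=\hat Z+U_s/4$. Then

$$Z\le U_{s+1}\le Z+U_s/2,$$

so $U_s\le2Z+2^{-s}ne^\beta$. Since $Z\ge ne^{-\beta}$, we have $U_s\le3Z$ for $s=\lceil3\beta\rceil$.

Now apply Lemma 6.2 to each of the $d+1$ coordinates of $\bar v$, with $\delta=\epsilon/(12\sqrt{d+1})$. Every node then knows $N(q_i)$ to within $\epsilon Z(q_i)/4$. With $\eta=1/(3(s+d+1))$ in each call, all calls succeed with probability at least $2/3$. ∎

## 7 $\tilde\Omega(C/\epsilon)$ depth times width is necessary

**Theorem 7.1.** Let $\epsilon\le2^{-7}$ and $M=\min\{n,\ C_1/\epsilon,\ C_2\}$. Suppose an MPNN + VN of depth $L$ and width $w$, with any aggregation, $\epsilon$-approximates attention.

1. If it has precision $p$, then $Lwp\ge2^{-14}M$, even if it is randomized.
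2. If it is deterministic and all its maps are continuous, then $Lw\ge2^{-14}M$, with no bound on precision.

*Proof.* Let $m=\lfloor2^{-10}M\rfloor$. If $m<8$, both claims are trivial. Otherwise $m/4-1\ge2^{-14}M$, so it suffices to prove the lower bound $m/4-1$.

**The keys.** Draw $2m$ independent uniform points $u_i$ on the boundary of $B$, and put $G_{ij}=e^{u_i\cdot u_j-\beta}$. By Lemma 3.3 and Markov's inequality, each $i$ satisfies

$$\sum_{j\ne i}G_{ij}\le8m/C_1\qquad\text{and}\qquad\sum_{j\ne i}G_{ij}^2\le8m/C_2$$

with probability at least $1/2$. So some draw contains $m$ such points, and we keep only those.

The resulting $m\times m$ matrix $G$ is positive semidefinite with unit diagonal, and $\|G-I\|_F^2\le m/128$. In particular, at most $m/4$ of its eigenvalues are below $1/2$.

**The inputs.** Divide the nodes as evenly as possible into $m$ groups, and let $r=\lfloor n/(2m)\rfloor$. Group $j$ has $n_j\in[2r,4r]$ nodes, all with query and key $u_j$.

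Given $a\in[-1,1]^m$, give $r$ nodes of group $j$ the value $(a_j,0,\dots,0)$. The other nodes get the value $0$, and we call them *readers*. The first coordinate of the correct output in group $i$ is $(Ga)_i/D_i$, where $D_i=\sum_jn_jG_{ij}/r$. We have

$$\epsilon D_i\le4\epsilon\,(1+8m/C_1)\le1/16. \tag{4}$$

Let $\mathcal T(a)$ be the sequence of states of the virtual node. The readers' tokens do not depend on $a$, so their outputs are functions of $\mathcal T(a)$. By (4), whenever the network succeeds, $\mathcal T(a)$ determines each coordinate of $Ga$ to within $1/16$.

**Finite precision.** Let $s=\lceil m/2\rceil$. The sum of the principal $s\times s$ minors of $G$ is the $s$-th elementary symmetric function of its eigenvalues, so it is at least $2^{-s}$. There are at most $4^s$ such minors. Hence some index set $S$ of size $s$ has $\det G_{SS}\ge8^{-s}$.

Draw $a$ uniformly from $[-1,1]^S$, with zeros elsewhere. Fix the randomness of the network so that it succeeds on a set of volume at least $\frac23\,2^s$.

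For one value of $\mathcal T$, the successful inputs have $G_{SS}a$ in a cube of side $1/8$. Their volume is thus at most $8^{-s}/\det G_{SS}\le1$. There are at most $2^{Lwp}$ values of $\mathcal T$, so $Lwp\ge s-1$.

**Continuous maps.** Let $s=\lfloor m/2\rfloor$. We use the map from Pinkus's (1976) proof of the Hobby–Rice theorem. For a unit vector $x\in\mathbb R^{s+1}$, cut $[0,m]$ into consecutive intervals of lengths $mx_l^2$, and give interval $l$ the sign of $x_l$. Let $a_j(x)$ be the integral of this sign function over $[j-1,j]$.

The map $x\mapsto a(x)\in[-1,1]^m$ is continuous and odd. At most $s$ coordinates differ from $\pm1$, so $\|a(x)\|^2\ge m/2$.

Let $\Pi$ project onto the eigenspaces of $G$ with eigenvalue below $1/2$. Suppose $Lw\le m/4-1$. Then

$$x\mapsto\big(\mathcal T(a(x))-\mathcal T(-a(x)),\ \Pi a(x)\big)$$

is a continuous odd map from the $s$-sphere to a space of dimension at most $s$. By the Borsuk–Ulam theorem, it has a zero.

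At this zero, $a$ and $-a$ give the same reader outputs, so $\|Ga\|_\infty\le1/16$. But $\Pi a=0$ gives $\|Ga\|\ge\frac12\sqrt{m/2}>\sqrt m/16$, a contradiction. ∎

The proof of part 1 uses only that $\mathcal T$ is a bit string from which the queries can be answered. It therefore applies equally to a key–value cache. Combining the preceding results gives our main theorem.

**Theorem 7.2 (optimal cost).** Let $n\ge1$, $d\ge2$, $\beta>0$ and $e^{-\min\{\beta,d-1\}/5}\le2^7\epsilon\le1$. Then each of the following quantities is

$$\tilde\Theta\big(\min\{n,\ C(d,\beta)/\epsilon\}\big):$$

1. the least $Lwp$ of a deterministic MPNN + VN that $\epsilon$-approximates attention;
2. the least $Lwp$ of a randomized such network, whether or not aggregation is restricted to sums;
3. the least number of bits in a key–value cache that answers all queries in $B$ to error $\epsilon$.

*Proof.* The upper bounds are Theorem 5.2, Theorem 6.1 and Corollary 5.3. A cache can also simply store all rounded tokens. For the lower bounds, Lemma 3.3 gives $C_2\ge2^{-7}C_1/\epsilon$ in the stated range, and $C_1\ge C/\sqrt{1+\beta/(d-1)}$. Now apply Theorem 7.1. ∎

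**Corollary 7.3 (threshold).** Fix $a,b>0$ and $0\le c<\min\{a,b\}/5$. Let $d=\lceil a\log n\rceil$, $\beta=b\log n$ and $\epsilon=2^{-7}n^{-c}$. Then the optimal cost is $n^{\min\{1,\ \theta(a,b)+c\}+o(1)}$, where

$$\theta(a,b)=\min_{0\le\rho<1}\Big[(1-\rho)\,b-\frac a2\log(1-\rho^2)\Big].$$

*Proof.* Here $C=n^{\theta(a,b)+o(1)}$, and all hidden factors in Theorem 7.2 are $n^{o(1)}$. ∎

At small constant error, a virtual node therefore saves a polynomial factor over transmitting the whole input exactly when $\theta(a,b)<1$. For example, $\theta(b,b)\approx0.623\,b$, whereas a bound of the form $e^{\beta+o(\beta)}$ gives the exponent $b$.

## 8 Concluding Remarks

For one attention layer, the gap between GT and MPNN + VN is measured by a single number. Once a graph has more than $C/\epsilon$ nodes, adding nodes costs the virtual node only logarithmic factors. Below that size, essentially no compression is possible at any depth.

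Three questions remain open.

- For errors below the range of Theorem 7.2, our upper bounds still hold, but polynomial sketches eventually do better. We do not determine the cost there.
- Our networks round their inputs. For deterministic continuous networks we prove the lower bound but no matching upper bound.
- We bound depth, width and precision, but not the size of the MLPs. An efficiently computable version of the function $H$ in Theorem 4.2 would be a step towards a practical architecture.

## A Proof of Lemma 3.3

Put $a=d-1$. The logarithm of the expression defining $C(a,\beta)$ is strictly convex in $\rho$. Its minimizer is the positive root of $a\rho=\beta(1-\rho^2)$, namely

$$\rho(\beta)=\frac{2\beta}{a+\sqrt{a^2+4\beta^2}}.$$

By the envelope theorem,

$$\log C(a,\beta)=\int_0^\beta(1-\rho(b))\,db. \tag{5}$$

**Part 1.** The expression defining $C$ is at least $1$, is nondecreasing in $d$, and equals $e^\beta$ at $\rho=0$. Evaluating it at $\rho(\beta)$ gives $C\le C_1(1-\rho(\beta)^2)^{-1/2}$. Finally,

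$$\frac1{1-\rho(\beta)^2}=\frac{a+\sqrt{a^2+4\beta^2}}{2a}\le1+\frac\beta a.$$

**Part 2.** Since $1-\rho(b)\ge a/(a+2b)$, equation (5) gives

$$\log(C_2/C_1)\ge\frac{a\beta}{a+4\beta}\ge\frac{\min\{a,\beta\}}5.$$

**Part 3.** This follows from a bound of Amos (1974) on ratios of Bessel functions, and we include a direct proof. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and put $A(b)=\mathbb E\,e^{b\theta_1}$. The function $x\mapsto\mathbb E\,e^{x\cdot\theta}=A(\|x\|)$ equals its own Laplacian, so

$$A''+aA'/b=A.$$

Let $\lambda=A'/A$. The Cauchy–Schwarz inequality gives $A''/A\ge\lambda^2$. Hence $\lambda^2+a\lambda/b\le1$, and so $\lambda(b)\le\rho(b)$.

Integrating and using (5) gives $e^{-b}A(b)\le1/C(a,b)$ for all $b>0$. Since $u\cdot u'$ has the law of $\beta\theta_1$, the two claims are the cases $b=\beta$ and $b=2\beta$. ∎
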